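\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Multilevel control by duality and one extra moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Biccari and Zuazua on multilevel controls. Consider a controllable linear system with scalar input and conservative or dissipative dynamics, and a convex piecewise linear penalization comparable to the absolute value. In large time the dual functional has a unique minimizer, which determines a staircase null control. Here ``determines'' has to include a tie-breaking rule, since the optimality condition alone may admit infinitely many such controls. Our rule is to maximize one moment in time. The proof needs only one estimate and differentiation under the integral sign. It also covers arbitrary controllable dynamics in any positive time, with levels rescaled according to the data. In that case, contrary to the original statement, the minimizer need not be unique, but all minimizers determine the same control.
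\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the problem of steering a finite-dimensional linear system to rest with a scalar control that takes finitely many values, switches finitely many times, and moves only between neighboring values. Such \emph{staircase} controls are used in power electronics (\cite{BEO,BZshm}). Biccari and Zuazua \cite{BZ} obtain them by minimizing a functional of the adjoint state, built on a convex piecewise linear penalization whose slopes are the levels. Their main theorem treats controllable conservative or dissipative systems in large time, and a companion theorem treats all controllable systems in any time. Our purpose is to give a simpler proof. All references to \cite{BZ}, including the corrections below, concern the arXiv version of September 2021; we have not compared it with the journal text.

The dual method comes from bang-bang control (\cite{FPZ,MZ}), and related uses of duality lead to multi-bang and on-off controls for partial differential equations (\cite{CK,PTZ}). On the primal side, Ikeda, Nagahara and Ono \cite{INO} obtain finite-valued controls from the maximum principle, for symmetric levels and an invertible system matrix. They single out the case of a vanishing costate, in which they obtain only a bound on the control.

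The argument of \cite{BZ} treats conservative and dissipative systems separately, quotes the behavior of the observability constant for each, and works with a set-valued Euler--Lagrange equation. We replace the first two ingredients by one elementary inequality, and the third by an ordinary derivative. This derivative exists unless the observed adjoint state rests at a corner of the penalization. In that case we move it off the corner, adding if necessary the monomial $t^N$, where $N$ is the dimension of the state. Every minimization takes place in $\RR^N$. We use no subdifferential calculus, weak compactness, separation theorem, maximum principle or bang-bang theorem.

The corner case is not treated in \cite{BZ}, although it is exactly the one that occurs in large time (Remark \ref{rem:zero}). It also affects the statement: the optimality condition need not single out a control, so that a selection rule is required. With this rule, and with the bounds on the penalization used in \cite{BZ}, we prove every assertion of the main theorem. In the companion theorem, uniqueness of the minimizer is false. We prove the other assertions, and show that the control does not depend on the minimizer.

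Several ingredients are borrowed. Deducing the staircase shape from analyticity and continuity is the argument of \cite{BZ}. Extremizing one more integral under finitely many integral constraints is classical in the Markov moment problem (\cite{KN}) and in the Neyman--Pearson lemma (see \cite{DW}), whose comparison argument closes our proof. Bressan, Mazzola and Nguyen (\cite{BMN}, see also \cite{MN}) showed that a generic auxiliary functional selects a unique bang-bang control; $t^N$ is an explicit weight with the property shown to be generic in \cite[Lemma 1]{MN}. That finitely many switches suffice for analytic linear systems goes back to Halkin \cite{Halkin}, and large-time controllability with bounded controls is also classical (\cite{LM}). Our contribution is the short route to the theorem, which invokes none of these results.

Section \ref{sec:problem} fixes the setting and states the two theorems, and Section \ref{sec:proof} proves them. Section \ref{sec:structural} discusses the set of minimizers and gives the examples that make the corrections necessary. Section \ref{sec:conclusions} lists two remaining questions.

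\section{Problem formulation and main result}\label{sec:problem}

Fix $A\in\RR^{N\times N}$, $B,x_0\in\RR^N$ and $T>0$. We study the system
\begin{equation}\label{eq:system}
	x'(t)=Ax(t)+Bu(t),\quad t\in(0,T),\qquad x(0)=x_0,
\end{equation}
always under the Kalman condition
\begin{equation}\label{eq:Kalman}
	\operatorname{span}\{B,AB,\dots,A^{N-1}B\}=\RR^N.
\end{equation}
A \emph{null control} is a function $u\in L^\infty(0,T)$ for which $x(T)=0$. Controls that agree almost everywhere are identified.

\begin{definition}
A \emph{staircase control} with levels in a finite set $\mathcal R\subset\RR$ is a piecewise constant function $u:(0,T)\to\mathcal R$ with finitely many jumps, each of which joins two consecutive elements of $\mathcal R$.
\end{definition}

For $q\in\RR^N$, we write
\[
	p_q(t)=e^{(T-t)A^\top}q,\qquad \varphi_q(t)=B^\top p_q(t)
\]
for the adjoint state with final datum $q$ and its observation.

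The penalization is built as in \cite{BZ}. Take nodes $u_1<\dots<u_{M+1}$, with $M\ge2$, and a non-negative strictly convex function $\mathcal P$ on $[u_1,u_{M+1}]$ whose minimum lies at an interior node. Let $\LL$ be the piecewise linear interpolant of $\mathcal P$ at the nodes, with its first and last branches extended to infinity. Then $\LL$ is convex and non-negative, with \emph{corners} $u_2,\dots,u_M$ and slopes $\sigma_1<\dots<\sigma_M$. We denote by $\partial\LL(s)$ the closed interval between its one-sided derivatives at $s$. Since $\sigma_1<0<\sigma_M$, we can fix $\alpha>0$ and $\beta\ge0$ such that
\begin{equation}\label{eq:lower}
	\LL(s)\ge\alpha|s|-\beta\quad\text{for all }s\in\RR.
\end{equation}

We call $\LL$ \emph{normalized} if the minimizing node is $0$ and $\mathcal P(0)=0$. Then $\LL(0)=0$, and we choose the constants in \eqref{eq:lower} with $\beta=0$. Normalization is equivalent to having $\alpha_1|s|\le\LL(s)\le\alpha_2|s|$ on $\RR$ for some $\alpha_1,\alpha_2>0$. These bounds are listed as a property of the penalization in \cite[(2.16)]{BZ} and are used on the whole line in \cite[(3.3)]{BZ}. Thus the normalized case is the setting of that paper. We need it only for the uniqueness of the minimizer.

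\medskip
\paragraph*{\textbf{Case 1: conservative or dissipative dynamics}}
Suppose that
\begin{equation}\label{eq:H}
	A=-A^\top\qquad\text{or}\qquad\text{all eigenvalues of $A$ have negative real part}.\tag{\textbf{H}}
\end{equation}
The functional to be minimized is
\[
	J_{ml}(q)=\int_0^T\LL(\varphi_q(t))\,dt+\langle x_0,p_q(0)\rangle,\qquad q\in\RR^N.
\]

\paragraph*{\textbf{Case 2: general dynamics}}
Without \eqref{eq:H}, one minimizes instead
\[
	\mathcal J_{ml}(q)=\frac12\left(\int_0^T\LL(\varphi_q(t))\,dt\right)^2+\langle x_0,p_q(0)\rangle,\qquad q\in\RR^N.
\]

In both cases, a control is tied to a minimizer $q^\ast$ by the optimality condition
\begin{equation}\label{eq:inclusion}
	u(t)\in\Lambda\,\partial\LL(\varphi_{q^\ast}(t))\quad\text{for a.e. }t\in(0,T),
\end{equation}
where $\Lambda=1$ in Case 1 and $\Lambda=\int_0^T\LL(\varphi_{q^\ast})\,dt$ in Case 2. (In \cite[(2.11)]{BZ} this last integrand is printed as $\partial\LL$; the chain rule gives $\LL$.) Infinitely many staircase null controls may satisfy \eqref{eq:inclusion}, as Example \ref{ex:ties} shows. We break ties as follows.

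\begin{definition}\label{def:determines}
A minimizer $q^\ast$ \emph{determines} the control $u^\ast$ if $u^\ast$ is the unique maximizer of $\int_0^T t^Nu(t)\,dt$ among all null controls satisfying \eqref{eq:inclusion}.
\end{definition}

Whenever \eqref{eq:inclusion} admits just one null control, this is the control of \cite{BZ}. The next two results correspond to Theorems 2.3 and 2.4 there.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:Kalman} and \eqref{eq:H}, and let $\LL$ be as above. For every $x_0\in\RR^N$ there is a time $T_\ast>0$, given by \eqref{eq:Tstar}, such that the following holds for all $T\ge T_\ast$.
\begin{itemize}
	\item[1.] The functional $J_{ml}$ has a minimizer, which is unique if $\LL$ is normalized.
	\item[2.] Every minimizer determines, in the sense of Definition \ref{def:determines}, a staircase null control with levels in $\{\sigma_1,\dots,\sigma_M\}$.
\end{itemize}
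\end{theorem}

\begin{theorem}\label{thm:general}
Assume \eqref{eq:Kalman}, and let $\LL$ be as above. For every $x_0\in\RR^N$ and $T>0$, the functional $\mathcal J_{ml}$ has a minimizer. Every minimizer determines, in the sense of Definition \ref{def:determines}, a staircase null control with levels in $\{\Lambda\sigma_1,\dots,\Lambda\sigma_M\}$.
\end{theorem}

In both theorems, $\Lambda$ and the control are the same for all minimizers (Proposition \ref{prop:minimizers}).

\section{Proof of the main result}\label{sec:proof}

We use two elementary facts. First, the variation of constants formula for \eqref{eq:system} gives
\begin{equation}\label{eq:duality}
	\langle x(T),q\rangle=\int_0^Tu\,\varphi_q\,dt+\langle x_0,p_q(0)\rangle\quad\text{for all }q\in\RR^N.
\end{equation}
Second, for $\lambda\in\RR$ and $q\in\RR^N$,
\begin{equation}\label{eq:UC}
	\lambda t^N+\varphi_q(t)\equiv0\ \text{ on }[0,T]\quad\Longrightarrow\quad q=0\ \text{ and }\ \lambda=0.
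\end{equation}
Indeed, the derivatives of order $k<N$ at $t=0$ give $\langle A^kB,p_q(0)\rangle=0$. By \eqref{eq:Kalman} we get $p_q(0)=0$, hence $q=0$, and then $\lambda=0$. In particular, $q\mapsto\int_0^T|\varphi_q|\,dt$ is a norm for every $T>0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are three steps.

\medskip\noindent\textbf{Step 1: the minimizer.} Set
\begin{equation}\label{eq:Tstar}
	C=\sup_{t\ge0}\|e^{tA}\|,\qquad \gamma=\min_{|z|=1}\int_0^1|B^\top e^{sA^\top}z|\,ds,\qquad T_\ast=1+\frac{C|x_0|}{\alpha\gamma}.
\end{equation}
Here $C<\infty$ by \eqref{eq:H}, and $\gamma>0$ by \eqref{eq:UC}. Since $p_q(t)=e^{(k-t)A^\top}p_q(k)$, summing over the intervals $[k-1,k]$ gives
\[
	\int_0^T|\varphi_q|\,dt\ \ge\ \gamma\sum_{k=1}^{\lfloor T\rfloor}|p_q(k)|\ \ge\ \frac{\gamma\lfloor T\rfloor}{C}\,|p_q(0)|.
\]
For $T\ge T_\ast$ the number $\delta=\alpha\gamma\lfloor T\rfloor/C-|x_0|$ is positive, and \eqref{eq:lower} yields
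\begin{equation}\label{eq:coercive}
	J_{ml}(q)\ge\delta\,|e^{TA^\top}q|-\beta T.
\end{equation}
So the continuous function $J_{ml}$ is coercive and has a minimizer. If $\LL$ is normalized, then $\beta=0$ and $J_{ml}(q)>0=J_{ml}(0)$ for $q\ne0$, which proves uniqueness.

\medskip\noindent\textbf{Step 2: staircase controls by differentiation.} For $\lambda\in\RR$ and a convex piecewise linear function $\ell$ with finitely many corners, let
\[
	G_{\ell,\lambda}(q)=\int_0^T\ell\big(\lambda t^N+\varphi_q(t)\big)\,dt+\langle x_0,p_q(0)\rangle .
\]
\emph{Suppose that $q$ minimizes $G_{\ell,\lambda}$ and that $f=\lambda t^N+\varphi_q$ is not identically equal to a corner of $\ell$. Then $u=\ell'(f)$ is a staircase null control with levels in the set of slopes of $\ell$.}

Indeed, $f$ is analytic on $\RR$, so it meets the corners at finitely many times in $[0,T]$. Between these times $u$ is constant. Near each of them $f$ stays close to a single corner, so $u$ can only jump between the two slopes adjacent to that corner. Moreover, $\ell$ is Lipschitz, and differentiable at $f(t)$ for almost every $t$. By dominated convergence and \eqref{eq:duality}, for every $z\in\RR^N$,
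\[
	0=\frac{d}{d\varepsilon}G_{\ell,\lambda}(q+\varepsilon z)\Big|_{\varepsilon=0}=\int_0^Tu\,\varphi_z\,dt+\langle x_0,p_z(0)\rangle=\langle x(T),z\rangle .
\]
Hence $x(T)=0$.

\medskip\noindent\textbf{Step 3: the control determined by a minimizer.} Let $q^\ast$ minimize $J_{ml}=G_{\LL,0}$. If $\varphi_{q^\ast}$ is not identically equal to a corner, Step 2 applies. The control $\LL'(\varphi_{q^\ast})$ is then the only function satisfying \eqref{eq:inclusion}, and we are done.

Otherwise $\varphi_{q^\ast}\equiv c$, a corner between consecutive slopes $a<b$, and \eqref{eq:inclusion} reads $a\le u\le b$. Put $\ell(s)=\max\{as,bs\}$. Since $\LL(c+s)=\LL(c)+\ell(s)$ for small $s$, we have
\[
	G_{\ell,0}(q)=J_{ml}(q^\ast+q)-J_{ml}(q^\ast)\ge0
\]
for small $q$. By positive homogeneity, $G_{\ell,0}\ge0$ everywhere. There are two possibilities.
\begin{itemize}
	\item If $G_{\ell,0}$ vanishes at some $q\ne0$, this $q$ minimizes it. Set $\lambda=0$.
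	\item If not, $G_{\ell,0}$ is positive on the unit sphere, hence coercive. So is $G_{\ell,1}$, which differs from it by a bounded function because $\ell$ is Lipschitz. Let $q$ minimize $G_{\ell,1}$ and set $\lambda=1$.
\end{itemize}
Either way $q$ minimizes $G_{\ell,\lambda}$, and $f=\lambda t^N+\varphi_q\not\equiv0$ by \eqref{eq:UC}. The only corner of $\ell$ is $0$, so Step 2 gives the staircase null control
\[
	u^\ast=b\ \text{ on }\{f>0\},\qquad u^\ast=a\ \text{ on }\{f<0\}.
\]

Let $u\ne u^\ast$ be another null control with $a\le u\le b$. By \eqref{eq:duality}, $\int_0^T(u^\ast-u)\varphi_q\,dt=0$. Since $f\ne0$ almost everywhere,
\[
	\lambda\int_0^Tt^N(u^\ast-u)\,dt=\int_0^Tf\,(u^\ast-u)\,dt=\int_0^T|f|\,|u^\ast-u|\,dt>0.
\]
If $\lambda=0$, no such $u$ exists. If $\lambda=1$, its moment is smaller than that of $u^\ast$. In both cases $q^\ast$ determines $u^\ast$.
\end{proof}

\begin{remark}\label{rem:zero}
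For normalized $\LL$ and $T\ge T_\ast$, the minimizer is $q^\ast=0$ by \eqref{eq:coercive}. The coercivity estimate in Step 1 of the proof in \cite{BZ} has the same consequence. The set of times at which $\varphi_{q^\ast}$ lies at a corner, which is taken there to be finite, is then the whole interval. In this regime \eqref{eq:inclusion} allows only the two levels $a<0<b$ adjacent to zero. Our construction reduces to minimizing $G_{\ell,1}$ and switching between $a$ and $b$ according to the sign of $t^N+\varphi_q$.
\end{remark}

Steps 2 and 3 use neither \eqref{eq:H} nor the size of $T$. They apply to any convex piecewise linear penalization with finitely many corners, as soon as a minimizer exists. This gives the second theorem.

\begin{proof}[Proof of Theorem \ref{thm:general}]
The function $F(q)=\int_0^T\LL(\varphi_q)\,dt$ is continuous, convex and non-negative.

\medskip\noindent\textbf{Step 1: the minimizer.} By \eqref{eq:lower}, $F(q)\ge\alpha\int_0^T|\varphi_q|\,dt-\beta T$, and this integral is a norm of $q$. Hence $F^2$ grows at least quadratically, and $\mathcal J_{ml}$ has a minimizer.

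\medskip\noindent\textbf{Step 2: reduction to the first functional.} Let $q^\ast$ be any minimizer and $\Lambda=F(q^\ast)$. For $q\in\RR^N$ and $0<\varepsilon<1$, put $q_\varepsilon=q^\ast+\varepsilon(q-q^\ast)$. Convexity gives $0\le F(q_\varepsilon)\le\Lambda+\varepsilon(F(q)-\Lambda)$, so
\[
	0\le\mathcal J_{ml}(q_\varepsilon)-\mathcal J_{ml}(q^\ast)\le\varepsilon\Big(\Lambda\big(F(q)-F(q^\ast)\big)+\langle x_0,p_q(0)-p_{q^\ast}(0)\rangle\Big)+O(\varepsilon^2).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we find that $q^\ast$ minimizes
\begin{equation}\label{eq:linearized}
	q\mapsto\Lambda F(q)+\langle x_0,p_q(0)\rangle .
\end{equation}
If $\Lambda>0$, this is $J_{ml}$ for the penalization $\Lambda\LL$, and Step 3 of the previous proof gives the result. If $\Lambda=0$, the linear function \eqref{eq:linearized} has a minimum, so $x_0=0$. The only function satisfying \eqref{eq:inclusion} is then $u=0$, which is a constant null control.
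\end{proof}

\section{Structural properties of the minimizers}\label{sec:structural}

The proofs above do not depend on this section. Here we examine which uniqueness statements hold and which fail.

\subsection{Independence of the control from the minimizer}

\begin{proposition}\label{prop:minimizers}
Assume \eqref{eq:Kalman}, and consider either $J_{ml}$ or $\mathcal J_{ml}$, for data such that a minimizer exists. All its minimizers give the same $\Lambda$ and determine the same control. If the vectors $e^{(T-t_i)A}B$, taken at the switching times $t_i$ of this control, span $\RR^N$, then the minimizer is unique.
\end{proposition}

\begin{proof}
Let $q^\ast$ and $q$ minimize $J_{ml}$, and let $u$ be a null control satisfying \eqref{eq:inclusion} for $q^\ast$. By \eqref{eq:duality},
\[
	J_{ml}(z)=\int_0^T\big(\LL(\varphi_z)-u\,\varphi_z\big)\,dt\quad\text{for all }z\in\RR^N.
\]
Condition \eqref{eq:inclusion} says that $\varphi_{q^\ast}(t)$ minimizes $s\mapsto\LL(s)-u(t)s$ for almost every $t$. As $J_{ml}(q)=J_{ml}(q^\ast)$, so does $\varphi_q(t)$. By symmetry, the two minimizers admit the same null controls in \eqref{eq:inclusion}, and therefore determine the same one.

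If this control switches between $\sigma_{k-1}$ and $\sigma_k$ at $t_i$, then $\varphi_q\le u_k$ just to one side of $t_i$ and $\varphi_q\ge u_k$ just to the other. Thus $\langle e^{(T-t_i)A}B,q\rangle=\varphi_q(t_i)=u_k$. Under the spanning assumption these equations fix $q$.

Two minimizers of $\mathcal J_{ml}$ have the same value of $F$. Otherwise their midpoint would give a smaller value of $\mathcal J_{ml}$, since $F$ is convex and non-negative and $r\mapsto r^2$ is strictly convex. Both therefore minimize \eqref{eq:linearized} with the same $\Lambda$. If $\Lambda>0$, the preceding argument applies to $\Lambda\LL$. If $\Lambda=0$, the control is zero and has no switching times.
\end{proof}

\subsection{Necessity of the corrections}

The first two examples show that the tie-breaking rule and the normalization cannot be dropped from Theorem \ref{thm:main}, however large $T_\ast$ is chosen. The third disproves the uniqueness of the minimizer in \cite[Theorem 2.4]{BZ}. Note that $\LL(s)=|s|$ is the normalized penalization given by $\mathcal P(s)=s^2$ and the nodes $-1,0,1$.

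\begin{example}\label{ex:ties}
Take the conservative scalar system $x'=u$, with $\LL(s)=|s|$ and any $T>|x_0|$. The only minimizer of $J_{ml}(q)=T|q|+x_0q$ is $0$. Choose any subinterval of $(0,T)$ of length $(T-x_0)/2$, and let $u=1$ on it and $u=-1$ elsewhere. Each of these infinitely many functions is a staircase null control satisfying \eqref{eq:inclusion}. Definition \ref{def:determines} selects the subinterval ending at $T$.
\end{example}

\begin{example}
Take the oscillator $x_1'=x_2$, $x_2'=-x_1+u$, with $x_0=0$ and $T=2\pi n$ for a positive integer $n$. Interpolating $\mathcal P(s)=(s-1)^2$ at $-1,1,3$ gives $\LL(s)=2|s-1|$, which is not normalized. Each $\varphi_q$ is a sinusoid of amplitude $|q|$ and mean zero, so
\[
	J_{ml}(q)=2\int_0^T|1-\varphi_q|\,dt\ge2\int_0^T(1-\varphi_q)\,dt=2T.
\]
Equality holds on the whole disc $|q|\le1$.
\end{example}

\begin{example}
Take the double integrator $x_1'=x_2$, $x_2'=u$, with $\LL(s)=|s|$, any $T>0$ and $x_0=(T^2/2,-T)^\top$. Then $u\equiv1$ is a null control, and \eqref{eq:duality} gives
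\[
	\mathcal J_{ml}(q)=\frac12\left(\int_0^T|\varphi_q|\,dt\right)^2-\int_0^T\varphi_q\,dt\ge-\frac12.
\]
Equality holds exactly when $\varphi_q\ge0$ on $[0,T]$ and $\int_0^T\varphi_q\,dt=1$. As $\varphi_q$ ranges over all affine functions, the minimizers form a nontrivial segment.
\end{example}

Finally, Theorem \ref{thm:main} needs the minimizing node of $\mathcal P$ to be interior. For $\mathcal P(s)=s^2$ and the nodes $0,1,2$, both levels are positive, and they cannot steer $x'=u$ from $x_0>0$ to zero.

\section{Conclusions and open problems}\label{sec:conclusions}

Under the Kalman condition, every minimizer of either dual functional leads to a staircase null control by an ordinary differentiation, after at most one further minimization in $\RR^N$. Conservativity or dissipativity, and the large time horizon, serve only to obtain \eqref{eq:coercive}. We leave two questions unanswered.

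\begin{itemize}
	\item[1.] \textbf{Number of switches.} The weight $t^N$ was chosen because it makes \eqref{eq:UC} immediate. We do not claim that the resulting control has the fewest possible switches, a problem raised in \cite{BZ}. Other weights may do better.
	\item[2.] \textbf{Uniqueness for general dynamics.} The criterion in Proposition \ref{prop:minimizers} is only sufficient, and is checked after the control is known. It would be useful to describe directly the data for which $\mathcal J_{ml}$ has a single minimizer.
\end{itemize}

\end{document}
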